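# Smooth Jointly Convex Bregman Consensus Takes Nearly Linear Time on Interior Inputs and Can Be as Hard as Linear Programming near the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outputs of a classifier ensemble and a cluster ensemble can be merged by minimizing a sum of Bregman divergences over a similarity graph. For squared loss this takes nearly linear time. This paper asks whether that remains true throughout the jointly convex family used in the OAC³ framework. We show that it does for every $C^4$ generator with positive definite Hessian whose divergence is jointly convex and has compact sublevel sets, provided that the classifier outputs lie in a fixed compact subset of the open domain. The running time is polylogarithmic in the accuracy and the weights, and a co-association matrix never has to be formed. We then exhibit a divergence of this family, on eleven classes, for which the problem with inverse-polynomial class probabilities and accuracy is as hard as polynomially bounded linear programming, under nearly linear time reductions. The restriction on the outputs therefore cannot be dropped unless all such linear programs can be solved in nearly linear time.

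## 1. Introduction

A classifier trained on one dataset is often applied to a later one for which no labels are available. Clustering the new data supplies extra evidence, because instances that cluster together tend to belong to the same class. Acharya et al. [2012] combine the two sources by minimizing an objective that ties each prediction to its classifier output and to the predictions for similar instances. Their algorithm, OAC³, is designed to handle large data with any loss from a family of jointly convex Bregman divergences.

An iteration of OAC³ is cheap, but it moves information only between neighbors, so the number of iterations depends on the graph and the coupling weights. For squared loss, Laplacian solvers remove this dependence up to logarithmic factors. We ask whether the rest of the family is equally cheap. The answer has two parts.

- **Interior inputs (Theorem 3.3).** Fix a smooth, jointly convex Bregman divergence that is admissible in the sense of Definition 3.1, and a compact subset of its open domain containing the classifier outputs. Then the objective can be minimized to high accuracy in nearly linear time on every graph. For $r_2$ hard clusterings of $n$ instances, the time is nearly linear in $nr_2$, although the similarity matrix may have $n^2$ nonzero entries.
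- **Inputs near the boundary (Theorem 6.2).** For one explicit admissible divergence on eleven classes, every polynomially bounded linear feasibility problem reduces in nearly linear time to a sparse instance with inverse-polynomial class probabilities and accuracy.

For that divergence, the cost of our algorithm is polynomial in $1/\tau$, where $\tau$ is the smallest input probability. The second result shows that a subpolynomial dependence would give an almost linear time algorithm for polynomially bounded linear programming.

Section 2 reviews related work. Section 3 describes the algorithm, called **BNC** for **B**ox-constrained **N**ewton **C**onsensus. Sections 4 and 5 analyze its convergence and its rate, Section 6 gives the hardness result, and Section 7 concludes. The longer proofs are in the appendices.

**Notation.** The Euclidean norm is $|\cdot|$. A simplex is regarded as an open subset of its affine hull. An $\varepsilon$-minimizer is a point whose value exceeds the infimum by at most $\varepsilon$. We write $I(a,b)=a\log(a/b)-a+b$, with $0\log 0=0$. Constants in $O(\cdot)$ are absolute.

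## 2. Related Work

Graph-based learning with squared loss amounts to a Laplacian system [Zhu et al. 2003], which can be solved in nearly linear time [Spielman and Teng 2014]. Information regularization [Corduneanu and Jaakkola 2003] and measure propagation [Subramanya and Bilmes 2011] use the Kullback–Leibler (KL) divergence instead. The analysis of alternating minimization for divergences goes back to Csiszár and Tusnády [1984]; see Bauschke et al. [2006] and Léger and Aubin-Frankowski [2023] for Bregman versions. Acharya et al. [2012] argue that OAC³ converges q-linearly for squared loss, KL and the generalized I-divergence. They give no explicit rate and leave the other divergences open.

Fast solvers exist for several nonlinear problems with one scalar per vertex. Examples are matrix scaling [Cohen et al. 2017; Allen-Zhu et al. 2017], the duals of convex flow problems [Chen et al. 2022] and hypergraph Laplacians [Yoshida 2026]. Livne [2026] reports nearly linear behavior for $p$-Laplacian learning. Vector-valued problems are more delicate. Connection Laplacians are easy [Kyng et al. 2016], whereas two-commodity Laplacians are as hard as general linear systems [Kyng and Zhang 2017].

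We take the box-constrained Newton scheme, its linear-algebra subroutine and the use of a confining penalty from Cohen et al. [2017]. Their convergence theorem needs a stable, diagonally dominant Hessian, which our objective does not have in general. We replace that hypothesis by a Hardy inequality at the minimizer. Its proof combines two classical ideas: composing a harmonic map with a convex function [Hildebrandt et al. 1977], and obtaining a Hardy weight from a positive supersolution [Keller et al. 2018].

Linear programming is known to reduce to two-commodity flow [Itai 1978; Ding et al. 2022] and to the local marginal polytope [Průša and Werner 2015]. The first step of our reduction, binary expansion into three-variable equations, follows this work. Those target problems are polyhedral. Ours is smooth, has no linear terms, and has no constraints between vertices.

## 3. Description of BNC

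**Definition 3.1.** Let $\Omega\subseteq\mathbb R^k$ be open and convex. The Bregman divergence $d(p,q)=\phi(p)-\phi(q)-\langle\nabla\phi(q),p-q\rangle$ is *admissible* if:

(a) $\phi\in C^4(\Omega)$ and $H=\nabla^2\phi$ is positive definite;

(b) $d$ is jointly convex on $\Omega\times\Omega$;

(c) for some $o\in\Omega$, the sublevel sets $\mathcal K_a=\{q\in\Omega:\psi(q)\le a\}$ of $\psi=d(o,\cdot)$ are compact.

Squared loss, logistic loss, KL and the generalized I-divergence are admissible. So is the quantum relative entropy [Lindblad 1974]. The Itakura–Saito and Bose–Einstein divergences, also listed by Acharya et al., are not covered. They fail (b) because $1/\phi''$ is not concave [Bauschke and Borwein 2001].

Given classifier outputs $\pi_1,\dots,\pi_n\in\Omega$, a similarity matrix $S=(s_{ij})$ with entries in $[0,1]$, and $\alpha,\lambda>0$, the consensus objective and its split form are

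$$J_0(y)=\sum_i d(\pi_i,y_i)+\alpha\sum_{i,j}s_{ij}\,d(y_i,y_j),$$

$$J(y^{(l)},y^{(r)})=\sum_i d(\pi_i,y^{(r)}_i)+\alpha\sum_{i,j}s_{ij}\,d(y^{(l)}_i,y^{(r)}_j)+\lambda\sum_i d(y^{(l)}_i,y^{(r)}_i).$$

OAC³ minimizes $J$ alternately over the right copies and the left copies. Both objectives are special cases of

$$F(y)=\sum_{i,j}w_{ij}\,d(y_i,y_j),\qquad w_{ij}\ge0,$$

where some vertices are *pinned* to given points of $\Omega$ and the others are *free*. Let $F^*=\inf F$, and let $m$ count the vertices and the nonzero weights. Let $W\ge2$ be an upper bound on $m$, on the total weight, and on the reciprocal of every nonzero weight.

Choose $R\ge1$ so that all pinned values lie in $\mathcal K_R$, and put $\mathcal K=\mathcal K_{R+3}$. This set is convex by (b). A *condition number* is any $\kappa\ge\max(2,k,R,\operatorname{diam}\mathcal K)$ that bounds the operator norms of $H^{-1}$, $H$, $D^3\phi$ and $D^4\phi$ on $\mathcal K$. It does not depend on the graph or the weights. For a fixed divergence with inputs in a fixed compact subset of $\Omega$, it is a constant. We write $a\lesssim b$ for $a\le\kappa^{O(1)}b$.

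### 3.1 Optimization Algorithm

The algorithm uses the following subroutine.

**Theorem 3.2** ([Cohen et al. 2017, Definition 3.3 and Section 5]). *Let $M$ be a symmetric diagonally dominant matrix of order $n'$ with nonpositive off-diagonal entries, and let $Q(z)=\frac12z^\top Mz+b^\top z$. In time nearly linear in the number of nonzero entries of $M$, one can compute, with high probability, a vector $z$ such that*

$$\|z\|_\infty=O(\log n'),\qquad Q(z)\le\tfrac12\min_{\|z'\|_\infty\le1}Q(z').$$

By rescaling, the same holds for a box of any radius.

**Step I: Confine the iterates.** For $0<\varepsilon\le1$, set

$$L=\log\frac{4\kappa^3W}{\varepsilon},\qquad P(q)=e^{L(\psi(q)-R-1)},\qquad G(y)=F(y)+\sum_{i\text{ free}}P(y_i).$$

The function $G$ is convex.

**Step II: Build a model that ignores the coupling between classes.** For a scalar or vector field $v$ that vanishes on pinned vertices, define

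$$\mathcal E(v)=\sum_{i,j}w_{ij}|v_i-v_j|^2,\qquad \nu_i(y)=\sum_jw_{ij}\,d(y_i,y_j),$$

$$\mathcal N_y(v)=\mathcal E(v)+\sum_{i\text{ free}}\big(\nu_i(y)+L^2P(y_i)\big)|v_i|^2,$$

$$Q_y(v)=\langle\nabla G(y),v\rangle+\kappa^{c_1}\mathcal N_y(v).$$

Each vertex is thus damped in proportion to its current disagreement $\nu_i(y)$ with its neighbors. The model splits into $k$ scalar quadratics of the kind in Theorem 3.2.

**Step III: Iterate.** Here $c_1,c_2,c_3$ are sufficiently large absolute constants, chosen in this order.

> **Algorithm 1: BNC**
>
> **Inputs:** the weights, the pinned values, $R$, $\kappa$, $\varepsilon$. **Output:** $y$.
>
> Set $y_i=o$ at every free vertex. Repeat $\lceil\kappa^{c_3}L^3\rceil$ times:
>
> 1. Compute $\nabla G(y)$ and all $\nu_i(y)$.
> 2. Apply Theorem 3.2 to each coordinate of $Q_y$, with box radius $\kappa^{-c_2}L^{-2}$, to obtain $v$.
> 3. Replace $y$ by $y+v$.

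### 3.2 Time Complexity Analysis

We count exact arithmetic operations and evaluations of $\exp$, $\phi$, $\nabla\phi$ and $H$.

**Theorem 3.3.** *Let $d$ be admissible, and let $\kappa$ be a condition number for the pinned values. With high probability, BNC returns an $\varepsilon$-minimizer of $F$ using*

$$m\,\kappa^{O(1)}\operatorname{polylog}(W/\varepsilon)$$

*operations. For $J_0$ and $J$, $m=O(n+\operatorname{nnz}S)$. If $S$ is the co-association matrix of $r_2$ given hard partitions and $W\ge nr_2$, then $m$ can be replaced by $nr_2$.*

The proof is in Section 5.

## 4. Convergence Analysis of BNC

The damping term $\sum_i\nu_i(y)|v_i|^2$ must be large enough to make the model an upper bound, and small enough to allow a long step toward the minimizer. The first requirement is local.

**Lemma 4.1.** *If $v$ vanishes on pinned vertices and all $y_i$ and $y_i+v_i$ lie in $\mathcal K$, then*

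$$F(y+v)-F(y)-\langle\nabla F(y),v\rangle\lesssim\mathcal E(v)+\sum_i\nu_i(y)|v_i|^2.$$

The second requirement is global. It rests on a Hardy inequality: at the minimizer, the disagreement is dominated by the Laplacian, whatever the graph.

**Lemma 4.2.** *$F$ has a minimizer $y^*$ with all $y_i^*\in\mathcal K_R$. For every field $f$ that vanishes on pinned vertices,*

$$\sum_i\nu_i(y^*)|f_i|^2\le(R+1)\,\mathcal E(f).$$

Joint convexity controls the error in the dual coordinates $\nabla\phi(y_i)$. Lemma 4.2 transfers that control to the norm used by the algorithm.

**Theorem 4.3.** *If all $y_i$ lie in $\mathcal K_{R+2}$ and $e=y-y^*$, then*

$$\mathcal E(e)+\sum_i\nu_i(y)|e_i|^2\lesssim F(y)-F^*.$$

These three statements are proved in Appendix A. We also use two elementary facts. First,

$$\frac{|p-q|^2}{2\kappa}\le d(p,q)\le\frac{\kappa|p-q|^2}{2}\qquad(p,q\in\mathcal K).\tag{1}$$

Second, $\nabla\psi(q)=H(q)(q-o)$ has norm at most $\kappa^2$ on $\mathcal K$. A segment can leave $\mathcal K$ only where $\psi=R+3$, so

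$$p\in\mathcal K_{R+2},\quad |v|\le\kappa^{-2}\quad\Longrightarrow\quad p+v\in\mathcal K.\tag{2}$$

## 5. Analysis of Rate of Convergence

### 5.1 Convergence Rate of BNC

*Proof of Theorem 3.3.* By (1), initially $G\le\kappa^3W\le e^L$. As long as $G\le e^L$, every $y_i$ lies in $\mathcal K_{R+2}$.

For large $c_2$, the computed step satisfies $|v_i|\le1/(\kappa^2L)$. By (2) it stays in $\mathcal K$, and $\psi$ changes along it by at most $1/L$. Hence

$$\nabla^2P=P\,(L^2\nabla\psi\nabla\psi^\top+L\nabla^2\psi)$$

has norm $\lesssim L^2P(y_i)$ along the step. With Lemma 4.1, this gives $G(y+v)\le G(y)+Q_y(v)$ for large $c_1$. Since $Q_y(v)\le0$, the value of $G$ never increases.

Let

$$\Gamma=G(y)-F^*=(F(y)-F^*)+\sum_{i\text{ free}}P(y_i),$$

and suppose that $\Gamma\ge\varepsilon$. We have $G(y^*)\le F^*+We^{-L}\le F^*+\varepsilon/4$, so convexity gives

$$\langle\nabla G(y),y^*-y\rangle\le-\tfrac34\Gamma.$$

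Theorem 4.3 and $|y_i^*-y_i|\le\kappa$ give $\mathcal N_y(y^*-y)\lesssim L^2\Gamma$. So for a suitable $t=\kappa^{-O(1)}L^{-2}$, the vector $t(y^*-y)$ lies in the box and

$$Q_y\big(t(y^*-y)\big)\le-\tfrac12t\Gamma.$$

By Theorem 3.2, the iteration multiplies $\Gamma$ by at most $1-t/4$. Initially $\Gamma\le e^L\varepsilon$, so $\lceil4L/t\rceil\lesssim L^3$ iterations suffice. Each makes $k$ calls to Theorem 3.2 with $O(m)$ nonzero entries. Repeating a call and keeping the best output of permitted norm makes the total failure probability small.

Now let $S$ be a co-association matrix. Each cluster puts weight $\alpha/r_2$ on all pairs in a product set $\mathcal T\times\mathcal H$. For $J_0$, both factors are the cluster. For $J$, they are its left and right copies. The cluster's contributions to $\nabla F$ and to the $\nu_i$ can be computed from the three sums

$$\sum_{i\in\mathcal T}y_i,\qquad\sum_{j\in\mathcal H}\nabla\phi(y_j),\qquad\sum_{j\in\mathcal H}\big(\langle\nabla\phi(y_j),y_j\rangle-\phi(y_j)\big).$$

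In the model, introduce a new variable $a$ for the cluster and replace $\sum_{\mathcal T\times\mathcal H}|v_i-v_j|^2$ by

$$2\sum_{\mathcal T\times\mathcal H}\big(|v_i-a|^2+|v_j-a|^2\big).$$

This is the energy of a star with at most $|\mathcal T|+|\mathcal H|$ edges. It is never smaller than the original sum. It is exactly twice that sum when $a$ is the mean of $v$ over $\mathcal T$, and this mean lies in the box whenever $v$ does. The preceding argument therefore applies to a model with $O(nr_2)$ nonzero entries. ∎

### 5.2 Convergence Rate of OAC³

Theorem 4.3 also gives OAC³ itself a global linear rate. Let $D_j=1+\lambda+\alpha\sum_is_{ij}$. Let $\gamma$ be the largest number such that $\mathcal E(f)\ge\gamma\sum_jD_j|f_j^{(r)}|^2$ for all fields $f$ on the network of $J$ that vanish on pinned vertices. The classifier terms alone give $\gamma\ge1/\max_jD_j$.

**Corollary 5.1.** *Let $d$ be admissible and start OAC³ in $\mathcal K_R$. Every iteration after the first multiplies $J-\inf J$ by at most $1-\gamma\kappa^{-O(1)}$.*

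*Proof.* Each update is the unique solution of a problem with one free vertex, so the iterates stay in $\mathcal K_R$ by Lemma 4.2. After a full iteration, the gradient vanishes on the left copies. Let $g_j$ be its value on right copy $j$, and let $\Gamma=J-\inf J$. Convexity, Cauchy–Schwarz and Theorem 4.3 give

$$\Gamma^2\le\Big(\sum_j\frac{|g_j|^2}{D_j}\Big)\Big(\sum_jD_j|e_j^{(r)}|^2\Big)\lesssim\frac{\Gamma}{\gamma}\sum_j\frac{|g_j|^2}{D_j}.$$

On $\mathcal K$, the gradient and Hessian with respect to right copy $j$ have norm $\lesssim D_j$. By (2), the steps $-\kappa^{-O(1)}g_j/D_j$ stay in $\mathcal K$, and they decrease $J$ by $\gtrsim\sum_j|g_j|^2/D_j\gtrsim\gamma\Gamma$. Exact minimization does at least as well. ∎

## 6. Hardness near the Boundary

Name eleven classes $z^1,z^2,z^3,\ t^1,t^2,t^3,\ \bar t^1,\bar t^2,\bar t^3,\ u,\ \omega$, and use the same symbols for the coordinates of the simplex. Define four weighted totals

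$$g^0=u+z^1+z^2+z^3,\qquad g^c=t^c+\bar t^c+20z^c\quad(c=1,2,3),$$

and the divergence

$$d_\star(p,q)=\mathrm{KL}(p,q)+\sum_{c=0}^3I\big(g^c(p),g^c(q)\big).$$

Its generator is $\sum_ff\log f$, where $f$ runs over the eleven coordinates and the four totals. It is admissible because $I$ is jointly convex and $d_\star\ge\mathrm{KL}$.

Take $o$ uniform, and suppose that all input probabilities are at least $\tau$. Then $R=O(\log(1/\tau))$, all coordinates on $\mathcal K$ are at least $\tau^{O(1)}$, and $\kappa=\tau^{-O(1)}$. So BNC takes $m\,\tau^{-O(1)}\operatorname{polylog}(W/\varepsilon)$ operations.

**Definition 6.1.** An instance of $\mathrm{LP}(N,U,\delta)$, with $0<\delta<1$, is an integer system $Ax=b$ that has a solution with all coordinates in $[0,1]$. The matrix has at most $N$ rows, columns and nonzero entries. All entries of $A$ and $b$ have absolute value at most $U$. The task is to find $x$ with coordinates in $[0,1]$ and $\|Ax-b\|_\infty\le\delta$.

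Inequalities, polynomial bounds on the variables and a linear objective can be handled by slack variables, scaling and bisection.

**Theorem 6.2.** *Let $T=2NU/\delta$. An instance of $\mathrm{LP}(N,U,\delta)$ can be transformed in time $N\operatorname{polylog}T$ into a consensus instance for $d_\star$ and numbers $\varepsilon,\lambda$ such that:*

1. *$\alpha=1$, $S$ is symmetric, and $n+\operatorname{nnz}S=O(N\log T)$;*
2. *all input probabilities, all nonzero $s_{ij}$, $\varepsilon$ and $1/\lambda$ are rationals with $O(\log T)$ bits and are at least $T^{-O(1)}$;*
3. *a solution of the LP instance can be computed in time $N\operatorname{polylog}T$ from any $\varepsilon$-minimizer of $J_0$, or of $J$.*

**Corollary 6.3.** *Let $a\ge1$. Suppose that $\varepsilon$-minimizers of $J_0$ or of $J$ for $d_\star$ can be found in time $m^a(W/(\tau\varepsilon))^{o(1)}$. Then $\mathrm{LP}(N,N^{O(1)},N^{-O(1)})$ can be solved in time $N^{a+o(1)}$.*

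The corollary is immediate. We sketch the theorem here and prove it in Appendix B.

When two similar instances disagree about $t^c$ versus $\bar t^c$, their consensus loses mass on the total $g^c$. It can then pay to put mass on $z^c$, a class to which the classifiers give essentially no support. We tune the disagreements so that this gain almost exactly offsets the cost on chosen connected regions of the graph. The mass of $z^c$ on such a region becomes a free nonnegative variable. Where regions meet, we make the probability of $u$ small. The total $g^0$ is then stiff, and it enforces a linear equation among the variables of those regions.

## 7. Concluding Remarks

For inputs in a fixed compact part of the domain, every admissible divergence costs the same as squared loss, up to a constant and polylogarithmic factors. Near the boundary, joint convexity no longer guarantees this unless polynomially bounded linear programming is equally cheap.

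The hardness theorem concerns the divergence $d_\star$ and high accuracy. It does not assert hardness for plain KL. We have not optimized the exponents of $\kappa$ or of the logarithms, and we make no claim about practical speed. It would be interesting to characterize the divergences that remain easy up to the boundary.

## Appendix A. Proofs for Convergence of BNC

*Proof of Lemma 4.1.* Consider one edge with values $(p,q)$ and displacements $(a,b)$. For $s\in[0,1]$, put $p_s=p+sa$, $q_s=q+sb$ and $\Delta=p_s-q_s$. The second derivative of $d(p_s,q_s)$ is

$$H(p_s)[a,a]-2H(q_s)[a,b]+H(q_s)[b,b]-D^3\phi(q_s)[\Delta,b,b].$$

It can be rewritten as

$$H(q_s)[a-b,a-b]+\big(H(p_s)-H(q_s)-D^3\phi(q_s)[\Delta]\big)[a,a]+D^3\phi(q_s)[\Delta,a-b,a+b].$$

By Taylor's theorem, this is

$$\lesssim|a-b|^2+|\Delta|^2|a|^2+|\Delta|\,|a-b|\,(2|a|+|a-b|).$$

Use $|\Delta|\le\kappa$, $|a|\le\kappa$, $|\Delta|\le|p-q|+|a-b|$ and (1). The expression is then $\lesssim|a-b|^2+d(p,q)|a|^2$. Integrate in $s$ and sum over the edges. ∎

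*Proof of Lemma 4.2.* At a free vertex,

$$\nabla_iF(y)=\sum_jw_{ij}\big(\nabla\phi(y_i)-\nabla\phi(y_j)\big)+\sum_jw_{ji}H(y_i)(y_i-y_j).$$

The definition of $d$ and the convexity of $\psi$ give, respectively,

$$\psi(y_j)-\psi(y_i)=d(y_i,y_j)+\langle y_i-o,\nabla\phi(y_j)-\nabla\phi(y_i)\rangle,$$

$$\psi(y_j)-\psi(y_i)\ge\langle y_i-o,H(y_i)(y_j-y_i)\rangle.$$

Multiply these by $w_{ij}$ and $w_{ji}$, add, and sum over $j$:

$$\sum_j(w_{ij}+w_{ji})\big(\psi(y_j)-\psi(y_i)\big)\ge\nu_i(y)-\langle y_i-o,\nabla_iF(y)\rangle.\tag{3}$$

For $\beta>0$, the function $F+\beta\sum_{i\text{ free}}\psi(y_i)$ has a minimizer by Definition 3.1(c). There $\nabla_iF=-\beta H(y_i)(y_i-o)$, so the right side of (3) is positive unless $y_i=o$. If $\max_i\psi(y_i)>R$, the maximum is attained at a free vertex, where the left side of (3) is nonpositive. This is a contradiction, so all $y_i\in\mathcal K_R$. A subsequential limit as $\beta\to0$ is a minimizer $y^*$ of $F$ with values in $\mathcal K_R$.

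Put $h_i=R+1-\psi(y_i^*)\in[1,R+1]$. Since $\nabla F(y^*)=0$, inequality (3) gives

$$\sum_j(w_{ij}+w_{ji})(h_i-h_j)\ge\nu_i(y^*)$$

at free vertices. For scalar $f$, multiply by $f_i^2/h_i$ and sum:

$$\sum_i\frac{\nu_i(y^*)f_i^2}{R+1}\le\sum_{i,j}w_{ij}(h_i-h_j)\Big(\frac{f_i^2}{h_i}-\frac{f_j^2}{h_j}\Big)\le\sum_{i,j}w_{ij}(f_i-f_j)^2.$$

The last step is $f_i^2h_j/h_i+f_j^2h_i/h_j\ge2f_if_j$. For vector $f$, sum over the coordinates. ∎

*Proof of Theorem 4.3.* Put $\xi_i=\nabla\phi(y_i)-\nabla\phi(y_i^*)$, which vanishes on pinned vertices. Let $B_{ij}(p,q)$ be $d(p,q)$ minus its first-order Taylor expansion at $(y_i^*,y_j^*)$. Joint convexity gives $B_{ij}\ge0$, and $\nabla F(y^*)=0$ gives

$$F(y)-F^*=\sum_{i,j}w_{ij}B_{ij}(y_i,y_j).$$

In its first argument, $B_{ij}$ has Hessian $H$, and its gradient at $(y_i,y_j)$ is $g=\xi_i-\xi_j$. We have $|g|\le2\kappa^2$. With $t=1/(2\kappa^4)$, (2) shows that $y_i-tg\in\mathcal K$. Hence

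$$0\le B_{ij}(y_i-tg,y_j)\le B_{ij}(y_i,y_j)-\tfrac t2|g|^2,$$

and summing gives

$$\mathcal E(\xi)\lesssim F(y)-F^*.\tag{4}$$

Write $\xi_i=\bar H_ie_i$, where $\bar H_i=\int_0^1H(y_i^*+se_i)\,ds$. Then $\|\bar H_i^{-1}\|\le\kappa$, and

$$\bar H_j(e_i-e_j)=\xi_i-\xi_j+(\bar H_j-\bar H_i)e_i,$$

$$\|\bar H_j-\bar H_i\|\le\kappa\big(|y_i^*-y_j^*|+|y_i-y_j|\big),$$

$$|y_i-y_j|\le\kappa|\nabla\phi(y_i)-\nabla\phi(y_j)|\le\kappa|\xi_i-\xi_j|+\kappa^2|y_i^*-y_j^*|.$$

Together with $|e_i|\le\kappa\min(1,|\xi_i|)$, these imply

$$|e_i-e_j|+|y_i-y_j|\,|e_i|\lesssim|\xi_i-\xi_j|+|y_i^*-y_j^*|\,|\xi_i|.$$

Square, sum with weights $w_{ij}$, and use (1) and Lemma 4.2:

$$\mathcal E(e)+\sum_i\nu_i(y)|e_i|^2\lesssim\mathcal E(\xi)+\sum_i\nu_i(y^*)|\xi_i|^2\le(R+2)\,\mathcal E(\xi).$$

Now apply (4). ∎

## Appendix B. Proof of Theorem 6.2

### B.1 A Normal Form

**Lemma B.1.** *An instance of $\mathrm{LP}(N,U,\delta)$ reduces in time $N\operatorname{polylog}T$ to $O(N\log T)$ equations*

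$$\sum_{v\in e}x_v=1\tag{5}$$

*that have a solution with coordinates in $[0,1]$. Each variable occurs in some equation and has a color in $\{1,2,3\}$, and the variables of an equation $e$ have distinct colors. For some $\delta'=T^{-O(1)}$, any nonnegative vector that satisfies (5) within $\delta'$ yields a solution of the instance.*

*Proof.* Append a variable $x_0=1$ with column $-b$, so that the rows become homogeneous. Let $h$ be least with $2^h\ge(N+1)U$. For each variable introduce $x_{v,0},\dots,x_{v,h}=x_v$, with equations $x_{v,r}+x_{v,r}=x_{v,r+1}$.

By binary expansion, $2^{-h}$ times the positive part of a row is a sum of variables $x_{v,r}$, and this sum is at most $1$. The same holds for the negative part. Compute both sums by chains of additions that start from a variable $x_\bot$ with $x_\bot+x_\bot=x_\bot$. Equate the two results $a,a'$ by $a+x_\bot=a'$. We now have $x_0=1$ and $O(N\log T)$ equations of the form $a+a'=a''$, on variables in $[0,1]$.

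Replace each variable $a$ by nonnegative variables $a_c,\bar a_c$ of color $c$, for $c=1,2,3$. Impose $a_c+\bar a_{c'}=1$ for all $c\ne c'$. These equations form a six-cycle and force $a_c=a$ and $\bar a_c=1-a$ for some $a\in[0,1]$. An addition becomes $a_1+a'_2+\bar a''_3=1$, and $x_0=1$ becomes $(x_0)_1=1$.

Suppose that all residuals are at most $\delta'$. Then the copies agree, the additions hold, and $x_{v,r}=2^{r-h}x_v$, each within $O(\delta')$. After clipping to $[0,1]$, each original row holds within $O(2^hNh\,\delta')$. ∎

### B.2 An Exact Expansion

We first omit the class $\omega$ and work on the positive orthant of $\mathbb R^{10}$, with unnormalized inputs $\hat\pi_i\ge0$. For symmetric $S$ and vectors $p\ge0$, $a>0$ in $\mathbb R^n$, define

$$E_p(a)=\sum_iI(p_i,a_i)+\sum_{i,j}s_{ij}I(a_i,a_j),$$

$$\Lambda_i(a)=1+\sum_js_{ij}\Big(\log\frac{a_i}{a_j}+1-\frac{a_j}{a_i}\Big).$$

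The objective is $\hat J(y)=\sum_fE_{f(\hat\pi)}(f(y))$, summed over the ten coordinates and the four totals. We have $\partial_iE_p(a)=\Lambda_i(a)-p_i/a_i$. For $b>0$ and $r_i=b_i/a_i$, direct substitution gives

$$E_p(b)=E_p(a)+\langle\nabla E_p(a),b-a\rangle+\Big[\sum_ip_iI(1,r_i)+\sum_{i,j}s_{ij}a_iI(r_i,r_j)\Big].\tag{6}$$

We call the bracket the *remainder*. It is nonnegative. For $p=0$, homogeneity reduces the first two terms to $\langle\Lambda(a),b\rangle$.

### B.3 The Instance

**Graph.** Create a *site* for each variable $v$, each equation $e$, and each pair $(v,e)$ with $v\in e$. Join $(v,e)$ to $v$ and to $e$. The *region* of $v$ consists of $v$ and of all sites $(v,e)$ and $e$ with $e\ni v$.

A site lies in or next to at most one region of each color. Indeed, the site $v$ lies in or next to its own region only, while $e$ and $(v,e)$ lie in or next to only the regions of the variables of $e$.

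The vertices form two copies of this graph, an upper and a lower layer. Let $n$ be their number. There are $O(n)$ edges. Let $\theta$ be the largest power of two below $c_0(\delta'/n)^3$, where $c_0$ is a small absolute constant. Put $s_{ij}=\theta^4$ on edges within a layer, $s_{ij}=1/2$ between the two copies of a site, and $s_{ij}=0$ otherwise. Copies of equation sites are called *equation vertices*, and $n_e$ is their number.

**Profiles.** For each color $c$, let $h_i^c=1$ if the site of $i$ lies in a region of color $c$, and $h_i^c=\theta^2$ otherwise. Then $\Lambda_i(h^c)=1+O(n\theta^2)$. Let $\chi_i^c=1$ if $i$ is an equation vertex whose equation has a variable of color $c$, and $\chi_i^c=0$ otherwise.

**Disagreements.** Fix $c$ and omit it from the notation. We choose $a_i\in[1/3,2/3]$ so that the values at the two copies of a site add up to $1$. Put $\bar a=1-a$, and let $\mathrm{kl}$ be the binary KL divergence. Define

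$$\mu_i=\tfrac12\big(a_i\Lambda_i(a)+\bar a_i\Lambda_i(\bar a)-1\big)=\tfrac12\sum_js_{ij}\,\mathrm{kl}(a_i,a_j).$$

With $j\sim i$ denoting adjacency within a layer,

$$20\mu_i=5\,\mathrm{kl}(a_i,1-a_i)+10\theta^4\sum_{j\sim i}\mathrm{kl}(a_i,a_j).\tag{7}$$

On $[3/5,2/3]$, the function $5\,\mathrm{kl}(a,1-a)$ increases from $\log\frac32<1$ to $\frac53\log2>1$, and its derivative is bounded away from zero. By bisection, choose the upper-layer values in this interval so that

$$5\,\mathrm{kl}(a_i,1-a_i)=\Lambda_i(h)+\theta^5\chi_i-\tfrac12\theta^6+O(\theta^7).$$

The same equation then holds in the lower layer. Values within a layer differ by $O(n\theta^2)$, so the last term of (7) is $O(n^3\theta^8)=O(\theta^7)$. Therefore

$$\Lambda_i(h^c)-20\mu_i^c=\zeta_i^c-\theta^5\chi_i^c,\qquad0\le\zeta_i^c\le\theta^6.\tag{8}$$

**Inputs.** Let $a_i^0=\theta$ at equation vertices and $a_i^0=1$ elsewhere. Then $\Lambda_i(a^0)=1+O(n\theta^3)=1+O(\theta^2)$. Define $\hat\pi_i$ by

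$$z^c(\hat\pi_i)=0,\qquad u(\hat\pi_i)=a_i^0\Lambda_i(a^0),$$

$$t^c(\hat\pi_i)=a_i^c\big(\Lambda_i(a^c)-\mu_i^c\big),\qquad\bar t^c(\hat\pi_i)=\bar a_i^c\big(\Lambda_i(\bar a^c)-\mu_i^c\big).$$

All these numbers are $O(1)$. They are nonnegative because $\mu_i^c<0.06$, while $\Lambda_i(a^c)$ and $\Lambda_i(\bar a^c)$ are at least $\frac12(1-\log2)-O(n\theta^4)>0.15$. Note that $g^c(\hat\pi_i)=1+\mu_i^c$ and $g^0(\hat\pi_i)=u(\hat\pi_i)$.

Apply (6) to the fourteen forms at the following base points.

| Form | Base point | Gradient there |
|---|---|---|
| $t^c$ | $a^c$ | $\mu^c$ |
| $\bar t^c$ | $\bar a^c$ | $\mu^c$ |
| $g^c$ ($c=1,2,3$) | all ones | $-\mu^c$ |
| $u$ and $g^0$ | $a^0$ | $0$ |
| $z^c$ | $h^c$ | $\Lambda(h^c)$ |

The linear terms of the first three rows add up to $-20\langle\mu^c,z^c\rangle$. By (8), there is a constant $J^\circ$ such that, for every positive $y$,

$$\hat J(y)-J^\circ=\sum_{c,i,j}s_{ij}h_i^c\,I\Big(\frac{z_i^c}{h_i^c},\frac{z_j^c}{h_j^c}\Big)+\sum_{c,i}(\zeta_i^c-\theta^5\chi_i^c)z_i^c+\mathcal R(y).\tag{9}$$

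Here $\mathcal R$ is the sum of the remainders of the eleven forms other than the $z^c$.

### B.4 Correctness

Put $\eta=n\theta\log(1/\theta)$. By the choice of $\theta$, the ratio $\sqrt\eta/\delta'$ is as small as we wish when $c_0$ is small.

**Lemma B.2.** *There is a positive $\hat y$ with entries $O(1)$ such that*

$$\hat J(\hat y)\le J^\circ+\theta^{11}\big(-n_e+O(\eta)\big).\tag{10}$$

*Proof.* Let $x$ solve (5). Put $r_i^c=x_v+\theta$ if the site of $i$ lies in or next to the region of a variable $v$ of color $c$, and $r_i^c=\theta$ otherwise. Take

$$z_i^c=2\theta^6h_i^cr_i^c,\qquad t^c=a^c,\qquad\bar t^c=\bar a^c,\qquad u=a^0-\tfrac12(z^1+z^2+z^3).$$

If $r_i^c\ne r_j^c$ on an edge, then $s_{ij}=\theta^4$ and $h_i^c=h_j^c=\theta^2$. So the first sum in (9) is $O(n\theta^{12}\log(1/\theta))$. The second sum is $-2n_e\theta^{11}+O(n\theta^{12})$.

The remainders of $t^c$ and $\bar t^c$ vanish, and those of $g^1,g^2,g^3$ are $O(n\theta^{12})$. For $u$ and $g^0$, the ratios to the base point are $1\mp\theta^5(1+O(\theta))$ at equation vertices and $1+O(\theta^6)$ elsewhere. Their vertex terms in (6) therefore total $n_e\theta^{11}+O(n\theta^{12})$. These ratios agree on the two copies of a site, so their edge terms total $O(n\theta^{14})$. Adding all contributions gives (10). ∎

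**Lemma B.3.** *Let $\hat y$ be any positive point that satisfies (10). For a variable $v$ of color $c$, let $x_v$ be the value of $z^c/(2\theta^6)$ at the upper copy of the site $v$. Then $x$ satisfies (5) within $O(\sqrt\eta)$.*

*Proof.* Write $x_i^c=z_i^c/(2\theta^6)$. At an equation vertex $i$, put $X_i=\sum_c\chi_i^cx_i^c$. The ratios $r,r'$ of $u$ and $g^0$ to their base value $\theta$ satisfy $r'-r\ge2\theta^5X_i$.

We have $I(1,r)\ge\varphi(|r-1|)$, where $\varphi(s)=s^2/(2+2s)$ is convex and increasing on $[0,\infty)$. Hence

$$I(1,r)+I(1,r')\ge2\varphi(\theta^5X_i).$$

Also $u(\hat\pi_i)\ge\theta(1-\theta)$. So these two vertex terms of $\mathcal R$, together with $-\theta^5\sum_c\chi_i^cz_i^c$, contribute at least

$$\theta^{11}\Big(\frac{(1-\theta)X_i^2}{1+\theta^5X_i}-2X_i\Big)\ge\theta^{11}\Big(\min\{(X_i-1)^2,1\}-1-O(\theta)\Big).$$

For $X_i\le3$, this inequality follows by completing the square. For $X_i\ge3$, its left side is nonnegative.

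Since $I(a,b)\ge(\sqrt a-\sqrt b)^2$, an upper-layer edge inside a region of color $c$ contributes at least $2\theta^{10}\big(\sqrt{x_i^c}-\sqrt{x_j^c}\big)^2$ to the first sum in (9). All remaining terms of (9) are nonnegative. Comparison with (10) gives

$$|X_i-1|=O(\sqrt\eta),\qquad\Big|\sqrt{x_i^c}-\sqrt{x_j^c}\Big|=O(\sqrt\eta)$$

at every equation vertex and on every such edge. In particular, each summand of $X_i$ is at most $2$. The site $v$ is joined to each equation containing it by two edges of its region. So $x_v$ differs from the corresponding summand by $O(\sqrt\eta)$. ∎

### B.5 Normalization, Rounding and Splitting

Put $\sigma=\theta^{12}$. Let $\pi_i$ have first ten coordinates $\sigma\hat\pi_i$, with the remaining mass on $\omega$. For a point $y$ of the simplex with first ten coordinates $\sigma\hat y$, homogeneity gives

$$J_0(y)=\sigma\hat J(\hat y)+E_{\omega(\pi)}(\omega(y)).$$

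The last term is nonnegative, and it is $O(n\sigma^2)$ at the point of Lemma B.2. Hence every $O(n\theta^{24})$-minimizer of $J_0$ yields a point that satisfies (10). By Lemmas B.3 and B.1, it yields a solution of the LP instance.

Let $\rho=\theta^{25}$. Round each $\pi_i$, with error $O(\rho)$, to a probability vector $\pi_i'$ whose entries are positive multiples of $\rho$. The reduction outputs $\pi'$, $S$, $\varepsilon=\theta^{24}$ and $\lambda=\theta^{-51}$. Denote the objectives of this instance by $J_0'$ and $J'$.

Define $\mathsf Mp=(1-\rho)p+\rho o$, with $o$ uniform. Joint convexity gives $d_\star(\mathsf Mp,\mathsf Mq)\le d_\star(p,q)$. All entries of $\mathsf Mq$ are at least $\rho/11$. So changing the first argument by $O(\rho)$ changes $d_\star(\cdot,\mathsf Mq)$ by $O(\rho\log(1/\rho))$. Thus

$$|p'-p|=O(\rho)\quad\Longrightarrow\quad d_\star(p',\mathsf Mq)\le d_\star(p,q)+O(\theta^{24}).\tag{11}$$

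The total weight in $J_0$ is $O(n)$, so (11) gives

$$\inf J'\le\inf J_0'\le\inf J_0+O(n\theta^{24}).$$

Let $(y^{(l)},y^{(r)})$ be an $\varepsilon$-minimizer of $J'$, or two equal copies of an $\varepsilon$-minimizer of $J_0'$. In both cases

$$J'(y^{(l)},y^{(r)})\le\inf J_0'+\varepsilon=O(n).$$

So $d_\star(y_i^{(l)},y_i^{(r)})=O(n/\lambda)=O(\rho^2)$, and Pinsker's inequality gives $|y_i^{(l)}-y_i^{(r)}|=O(\rho)$. Applying (11) to every term,

$$J_0(\mathsf My^{(r)})\le J'(y^{(l)},y^{(r)})+O(n\theta^{24})\le\inf J_0+O(n\theta^{24}).$$

Hence $\mathsf My^{(r)}$ yields a solution of the LP instance.

Finally, $n=O(N\log T)$ and $\theta=T^{-O(1)}$. The construction uses $O(n)$ bisections and evaluations of elementary functions, each to $O(\log T)$ bits. Decoding reads one coordinate per variable to the same precision. Both take time $N\operatorname{polylog}T$. ∎

## References

- Acharya, A., Hruschka, E. R., Ghosh, J., and Acharyya, S. 2012. An optimization framework for semi-supervised and transfer learning using multiple classifiers and clusterers. arXiv:1206.0994.
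- Allen-Zhu, Z., Li, Y., Oliveira, R., and Wigderson, A. 2017. Much faster algorithms for matrix scaling. *FOCS*.
- Bauschke, H. H. and Borwein, J. M. 2001. Joint and separate convexity of the Bregman distance. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*.
- Bauschke, H. H., Combettes, P. L., and Noll, D. 2006. Joint minimization with alternating Bregman proximity operators. *Pacific J. Optim.* 2.
- Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., and Sachdeva, S. 2022. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*.
- Cohen, M. B., Mądry, A., Tsipras, D., and Vladu, A. 2017. Matrix scaling and balancing via box constrained Newton's method and interior point methods. *FOCS*. arXiv:1704.02310.
- Corduneanu, A. and Jaakkola, T. 2003. On information regularization. *UAI*.
- Csiszár, I. and Tusnády, G. 1984. Information geometry and alternating minimization procedures. *Statistics and Decisions*, Supplement 1.
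- Ding, M., Kyng, R., and Zhang, P. 2022. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. *ICALP*.
- Hildebrandt, S., Kaul, H., and Widman, K.-O. 1977. An existence theorem for harmonic mappings of Riemannian manifolds. *Acta Math.* 138.
- Itai, A. 1978. Two-commodity flow. *J. ACM* 25.
- Keller, M., Pinchover, Y., and Pogorzelski, F. 2018. Optimal Hardy inequalities for Schrödinger operators on graphs. *Comm. Math. Phys.* 358.
- Kyng, R., Lee, Y. T., Peng, R., Sachdeva, S., and Spielman, D. A. 2016. Sparsified Cholesky and multigrid solvers for connection Laplacians. *STOC*.
- Kyng, R. and Zhang, P. 2017. Hardness results for structured linear systems. *FOCS*.
- Léger, F. and Aubin-Frankowski, P.-C. 2023. Gradient descent with a general cost. arXiv:2305.04917.
- Lindblad, G. 1974. Expectations and entropy inequalities for finite quantum systems. *Comm. Math. Phys.* 39.
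- Livne, O. E. 2026. A near-linear-time solver for graph $p$-Laplacian semi-supervised learning via continuation in $p$. arXiv:2607.03503.
- Průša, D. and Werner, T. 2015. Universality of the local marginal polytope. *IEEE Trans. Pattern Anal. Mach. Intell.* 37.
- Spielman, D. A. and Teng, S.-H. 2014. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.* 35.
- Subramanya, A. and Bilmes, J. 2011. Semi-supervised learning with measure propagation. *J. Mach. Learn. Res.* 12.
- Yoshida, Y. 2026. Solving hypergraph Laplacian systems in almost-linear time. arXiv:2604.27651.
- Zhu, X., Ghahramani, Z., and Lafferty, J. 2003. Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*.
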